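# Poisson Approximation for U-Statistics at Linear Sparsity: Two Moments Suffice, Except at Prime Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case analysis in compressed sensing asks whether any $k$ out of $n$ IID columns violate a given condition. Stein–Chen Poisson approximation measures the tightness of the union bound for this event using only joint probabilities of pairs of subsets, but its error bound requires $k=o(\sqrt n)$. We ask whether pairs still decide the matter at larger $k$, for every kernel and every column distribution. The answer is arithmetic. Suppose that the subsets have sizes $(\alpha+o(1))n$, where $0\le\alpha<1$, and that the violations are asymptotically pairwise independent. A Poisson limit is then guaranteed if and only if $1/(1-\alpha)$ is not a prime power. At odd prime powers exactly three moments are needed, and at powers of two exactly four. The proof shows that every obstruction comes from a projective geometry over a finite field. For $k=o(n)$ we also give a non-asymptotic error bound.

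## I. Introduction

Many matrix parameters in compressed sensing (CS), such as restricted isometry constants, are maxima over all size-$k$ subsets of $n$ columns. Their tails are usually estimated by union bounds, whose accuracy was examined in [2]. Lim and Stojanovic [1] observed that the number of violating subsets is a U-statistic. If this number is approximately Poisson, then a union bound $\lambda$ corresponds to a true failure probability near $1-e^{-\lambda}$, and little is lost.

The theorem used in [1] goes back to [3]–[5]. Its appeal is that it needs only second-order joint probabilities, an instance of the principle that two moments suffice [6]. However, it relies on most pairs of subsets being disjoint. This fails once $k$ reaches $\sqrt n$, and the error bound then stays large even if the violations are exactly pairwise independent. Is this a defect of the bound, or do pairs stop carrying enough information?

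To our knowledge this question has not been asked. Later Poisson bounds for U-statistics [7], the second-moment theorem for monochromatic subgraphs [8], the four-moment criteria for chaoses [9], and the restricted isometry thresholds of [10] are aimed at fixed order. At linear sparsity, the closest result we know concerns one model. Hao, Huang, Livshyts and Tikhomirov [11] show that in a random linear code over $\mathbb F_q$, codewords of relative weight bounded away from and below $1-1/q$ behave as if independent, up to scalar multiples. They use linearity to estimate moments of high order. Here we assume no algebraic structure, and find that the ratios $1-1/q$ are the only exceptional ones for *any* model.

**Contributions:** The columns are IID, and otherwise the columns and kernels are arbitrary. We first give a non-asymptotic bound that is effective for all $k=o(n)$ (Theorem 1). Our main result determines, for every limiting ratio $k/n\to\alpha<1$, how many moments force a Poisson limit (Theorem 2). Its positive part covers the U-statistics of [1] and allows subset sizes to vary by $o(n)$. The examples showing sharpness use this freedom.

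Several ideas are borrowed. Resampling one variable is standard in Stein's method [12], and a related one-vertex argument appears in [13]. Our formula for the characteristic polynomial follows Crapo and Rota [14], and the bound (7) is Kung's argument [15]. Prime powers and affine geometries arise in extremal matroid theory in [16], [17]. Deducing a projective geometry from an abundance of configurations is a strategy of Hrushovski [18] and of Bays and Breuillard [19], who use it for algebraic varieties.

**Organization:** Section II gives background and Section III states the results. Section IV proves the main theorem, and Section V concludes. Technical proofs are in the Appendix.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $(w)_r=w(w-1)\cdots(w-r+1)$, and abbreviate $F\cup\{x\}$ to $F+x$. Sums over pairs are over ordered pairs. Total variation distance is $d_{TV}$. The number $1$ is not a prime power.

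## II. Preliminaries

### A. U-statistics and worst-case analysis

Let $A_1,A_2,\dots$ be IID columns with values in any measurable space, and let $A_S=(A_i)_{i\in S}$. An *indicator kernel* is a symmetric measurable function with values in $\{0,1\}$. Both the column distribution and the kernels may depend on $n$.

**Definition 1.** Let $K_n\subseteq[n]$ be a set of sizes, with an indicator kernel $g_j$ of order $j$ for each $j\in K_n$. For $|S|\in K_n$, put $I_S=g_{|S|}(A_S)$ and $p_S=\mathbb EI_S$. Call $S$ *violating* if $I_S=1$. Summing over subsets of $[n]$ with sizes in $K_n$, define
$$W_n=\sum_SI_S,\qquad \lambda_n=\mathbb EW_n,\qquad \Delta_n=\sum_{S\ne R}|\operatorname{Cov}(I_S,I_R)|.$$

The setting of [1] is $K_n=\{k\}$ and $I_S=\mathbb 1\{\zeta(A_S)>a\}$, where $\zeta$ is a matrix parameter. There $W_n/\binom nk$ is the U-statistic, $\lambda_n$ is the union bound, and $\{W_n=0\}=\{\max_S\zeta(A_S)\le a\}$. Each covariance equals $\operatorname{Var}\mathbb E[I_S\mid A_{S\cap R}]\ge0$. Hence, with $p=p_S$,
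$$\Delta_n=\operatorname{Var}W_n-\lambda_n(1-p).\tag{1}$$
In this notation, the theorem used in [1] reads as follows.

**Theorem A** (cf. [5], Theorem 2.N). *Let $K_n=\{k\}$ and $\theta_n=1-\binom{n-k}k/\binom nk$. Then*
$$|\Pr\{W_n=0\}-e^{-\lambda_n}|\le\frac{1-e^{-\lambda_n}}{\lambda_n}\left(\Delta_n+2\lambda_n^2\theta_n-\lambda_np\right).$$

Since $\theta_n\ge1-e^{-k^2/n}$, when $\lambda_n$ is of constant order this bound can vanish only if $k=o(\sqrt n)$.

We also use Hoeffding's inequality [24]. If $S,R\subseteq[n]$ are independent uniform sets of sizes $j,l$, then
$$\Pr\{\,||S\cap R|-jl/n|\ge\epsilon n\}\le2e^{-2\epsilon^2n}.\tag{2}$$

### B. Matroids

We follow [20], and all matroids are finite. Rank and closure are denoted $\rho$ and $\operatorname{cl}$, and restriction and contraction are denoted $M|D$ and $M/C$. A matroid is *free* if it has no circuit. An *embedding* of $N$ in $M$ is an isomorphism from $N$ onto a restriction of $M$. Recall that
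$$\operatorname{cl}(F)\cap\operatorname{cl}(G)=\operatorname{cl}(F\cap G)\quad\text{whenever $F\cup G$ is independent.}\tag{3}$$
The characteristic polynomial is $\chi_N(t)=\sum_{B\subseteq E(N)}(-1)^{|B|}t^{\rho(N)-\rho(B)}$. For the $\ell$-point line and the rank-$r$ projective geometry $PG(r-1,s)$ over $\mathbb F_s$, it equals respectively
$$(t-1)(t+1-\ell)\qquad\text{and}\qquad\prod_{i=0}^{r-1}(t-s^i).\tag{4}$$

**Theorem B** (Birkhoff, Veblen–Young; cf. [20], Sections 6.1 and 6.9). *A connected simple matroid of rank $r\ge4$, in which every line meets every hyperplane, is isomorphic to $PG(r-1,s)$ for some prime power $s$.*

The next result is needed only at odd prime powers.

**Theorem C** (cf. [21]–[23]). *Let $q$ be an odd prime power and let $c>0$. Let $V$ be a set of $w$ vectors over $\mathbb F_q$ containing at least $cw^3$ solutions of $v_1+v_2=v_3+v_4$. If $w\ge w_0(q,c)$, then $V$ contains distinct vectors with $v_1+v_3=2v_2$.*

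Indeed, the Balog–Szemerédi theorem [21] gives $V'\subseteq V$ with $|V'|=\Omega(w)$ and $|V'+V'|=O(w)$. Ruzsa's theorem [22] places $V'$ in a coset of a subgroup of order $O(w)$. Meshulam's theorem [23] then supplies the progression.

## III. Poisson Approximation Theorems: Beyond the Square Root

Our first result replaces $\theta_n$ in Theorem A by $k/n$, at the cost of a term in $\sqrt{\Delta_n}$. It is proved in Appendix A.

**Theorem 1.** *Suppose that $\lambda_n>0$ and that all sizes in $K_n$ are at most $k\le n/2$. Then*
$$d_{TV}(W_n,\mathrm{Poi}(\lambda_n))\le\frac{1-e^{-\lambda_n}}{\lambda_n}\left(\Delta_n+\frac{2\lambda_n^2k}n\right)+\min(1,\lambda_n^{-1/2})\sqrt{\frac{n\Delta_n}{n-2k+1}}.$$

When $k$ is proportional to $n$, a single column belongs to a constant fraction of all subsets, and this bound no longer vanishes. We study that regime under the hypothesis
$$\max_{j\in K_n}|j/n-\alpha|\to0,\qquad\lambda_n\to\lambda\in(0,\infty),\qquad\Delta_n\to0.\tag{5}$$
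From now on, $0\le\alpha<1$, $\beta=1-\alpha$ and $q=1/\beta$. Note that $q$ is an arbitrary real number at least $1$. Define
$$d(\alpha)=\begin{cases}2&\text{if $q$ is not a prime power,}\\3&\text{if $q$ is an odd prime power,}\\4&\text{if }q\in\{2,4,8,\dots\}.\end{cases}$$

**Theorem 2.** *Let $d=d(\alpha)$.*

*i) Assume (5) and*
$$\limsup_{n\to\infty}\mathbb E(W_n)_d\le\lambda^d.\tag{6}$$
*Then $W_n$ converges in distribution to $\mathrm{Poi}(\lambda)$. When $d=2$, condition (6) follows from (5).*

*ii) If $d>2$, there are columns and kernels that satisfy (5) with $\lambda=1$, and have $\mathbb E(W_n)_r\to1$ for all $r<d$, such that*
$$\liminf_{n\to\infty}|\Pr\{W_n=0\}-e^{-1}|>0.$$

Some values are as follows.

| $\alpha$ | $[0,\frac12)$ | $\frac12$ | $\frac23$ | $\frac34$ | $\frac45$ | $\frac56$ | $\frac67$ | $\frac78$ | $\frac89$ | $\frac9{10}$ |
|---|---|---|---|---|---|---|---|---|---|---|
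| $d(\alpha)$ | 2 | 4 | 3 | 4 | 3 | 2 | 3 | 4 | 3 | 2 |

By (1), the theorem takes a simple form in the setting of [1]. Suppose $k/n\to\alpha$ with $d(\alpha)=2$. If the mean and variance of $W_n$ both tend to $\lambda>0$, then
$$\Pr\{\max_S\zeta(A_S)\le a\}\to e^{-\lambda},$$
whatever the parameter $\zeta$ and the column distribution.

As an illustration, consider the lower restricted isometry bound over ternary signals. The second-moment calculation is in Appendix D.

**Corollary 1.** *Let $A$ be an $m\times n$ standard Gaussian matrix with $m\log n=o(n)$. Let $k/n\to\alpha\in(0,1)$ with $d(\alpha)=2$. Choose $a=a_n$ so that $2^{k-1}\binom nk\Pr\{\chi_m^2\le a\}\to\lambda\in(0,\infty)$. Then the probability that $\|A\mathbf x\|_2^2>ak$ for all $\mathbf x\in\{0,\pm1\}^n$ with exactly $k$ non-zero entries tends to $e^{-\lambda}$.*

## IV. The Geometry of Violating Sets

Theorem 1 settles $\alpha=0$, so in this section $0<\alpha<1$.

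### A. The limiting matroid

The starting point is a dichotomy. Fix some violating sets, and consider the indices that they leave uncovered. Up to $o(n)$ errors, any further violating set covers either none of these indices or exactly a fraction $\alpha$ of them. The uncovered fraction is therefore always a power of $\beta$, and the exponent turns out to be a matroid rank function.

In the next proposition, $M_J$ describes the violating sets among $n+J$ columns. The proof is in Appendix B.

**Proposition 1.** *Assume (5). Every subsequence has a further subsequence for which there are random simple matroids $M_0,M_1,\dots$ with the following properties.*

*a) $W_n$ converges in distribution to $|M_0|$.*

*b) Almost surely, every minor $N$ of $M_J$ satisfies $\chi_N(q)\ge0$.*

*c) The expected number of ordered independent $r$-sets in $M_J$ is $(q^J\lambda)^r$.*

*d) The expected number of embeddings of a matroid $N$ in $M_J$ is $q^{J\rho(N)}a(N)$, where $a(N)$ does not depend on $J$.*

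If $M_0$ is almost surely free, then c) says that $|M_0|$ has the factorial moments of $\mathrm{Poi}(\lambda)$, and hence has this distribution. This already settles $\alpha<1/2$. Indeed, any circuit of a simple matroid has the three-point line as a minor, and $(q-1)(q-2)<0$ for $1<q<2$.

In general, let $\mathcal C$ be the class of matroids $N$ with $a(N)>0$. By d), a matroid that embeds with positive probability in some $M_J$ belongs to $\mathcal C$. This class is closed under restriction, and almost surely contains each $M_J$.

Let $\mathcal D$ be the class of simple minors of members of $\mathcal C$. By b) and (4), lines in members of $\mathcal D$ have at most $q+1$ points. It follows that
$$\text{a rank-$r$ member of $\mathcal D$ has at most }\kappa(r):=\lceil q+1\rceil^r\text{ elements.}\tag{7}$$
To see this, note that the lines through an element correspond to the parallel classes obtained by contracting it. By induction there are at most $1+q\kappa(r-1)\le\kappa(r)$ elements.

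### B. From circuits to finite fields

The next lemma enlarges any dependency that occurs. It is proved by counting in Appendix C.

**Lemma 1.** *Let $N\in\mathcal C$, and let $G$ be independent in $N$. Let $x,y$ be distinct elements outside $\operatorname{cl}(G)$, with $y\in\operatorname{cl}(G+x)$. Then $N$ has an extension in $\mathcal C$ by two elements $x',y'$ such that*
$$x'\notin\operatorname{cl}(E(N)),\qquad y'\in\operatorname{cl}(G+x'),\qquad\{x,y,x',y'\}\text{ is a circuit.}$$

**Proposition 2.** *Suppose that $\mathcal C$ has a member that is not free. Then $\mathcal C$ contains the four-element circuit, $q$ is a prime power, and every member of $\mathcal C$ is representable over $\mathbb F_q$.*

*Proof.* Direct sums preserve representability, so it suffices to consider a connected $N\in\mathcal C$ that contains a circuit. Apply Lemma 1 with $x,y$ in that circuit and $G$ its remaining elements. The extension is connected, has rank one larger, and contains a four-element circuit. Repeating this, we may assume that $r=\rho(N)$ satisfies $r\ge4$ and $2^{r-1}>q$.

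Among the rank-$r$ members of $\mathcal D$ that have $N$ as a restriction, choose $P$ with the most elements. This is possible by (7). We claim that every line of $P$ meets every hyperplane.

Suppose instead that the line through $x,y$ misses a hyperplane $X$. Write $P=N_1/C$, where $N_1\in\mathcal C$ and $C$ is independent. Let $G$ consist of $C$ and a basis of $X$. Lemma 1 applies to $N_1,G,x,y$, and gives an extension $N_2\in\mathcal C$ by $x',y'$. Put $P'=N_2/(C+x')$.

Since $x'\notin\operatorname{cl}(E(N_1))$, the matroid $P'$ extends $P$ by the single element $y'$. In $P'$, this element is spanned both by $X$ and by $\{x,y\}$. It is not a loop: the set $C+x+y+x'$ is independent in $N_2$, so otherwise (3) would give
$$y'\in\operatorname{cl}(C+x')\cap\operatorname{cl}\{x,y,x'\}=\{x'\}.$$
It is not parallel to an element of $P$, because that element would lie on both the line and the hyperplane. Thus $P'\in\mathcal D$ has rank $r$ and more elements than $P$. This contradiction proves the claim.

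The matroid $P$ is connected, since it is loopless and is spanned by its connected restriction $N$. By Theorem B, $P\cong PG(r-1,s)$ for some prime power $s$. Each $PG(h-1,s)$ with $h\le r$ is a restriction of $P$, so Proposition 1b) gives
$$\prod_{i=0}^{h-1}(q-s^i)\ge0\qquad(1\le h\le r).$$
Take the least $h$ with $s^{h-1}>q$, which is at most $r$. If $q$ were not a power of $s$, the product would have exactly one negative factor and no zero factor. Hence $q$ is a power of $s$, and $N$ is representable over $\mathbb F_s\subseteq\mathbb F_q$. ∎

*Proof of Theorem 2 i).* The last assertion follows from $\mathbb E(W_n)_2\le\lambda_n^2+\Delta_n$. For the convergence, it suffices to show that all members of $\mathcal C$ are free, along every subsequence given by Proposition 1.

Suppose not. By Proposition 2, $q$ is a prime power, which finishes the case $d=2$. For $d\in\{3,4\}$ we claim that $\mathcal C$ contains the $d$-element circuit. For $d=4$ this is part of Proposition 2.

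Let $d=3$, so that $q$ is odd, and suppose that $\mathcal C$ does not contain the three-element circuit. Let $Q(M)$ count the ordered four-element circuits of $M$. By Propositions 1 and 2, for some $a>0$,
$$\mathbb EQ(M_J)=aq^{3J},\qquad\mathbb E(|M_J|)_3=\lambda^3q^{3J}.$$
Here $a<\infty$ by (7). With $c=a/(2\lambda^3)$, the expectation of $Q(M_J)-c(|M_J|)_3$ tends to infinity with $J$. So $\mathcal C$ contains matroids $M$ of arbitrarily large size $w$ with $Q(M)\ge c(w)_3$.

Represent such an $M$ over $\mathbb F_q$, and multiply each vector by an independent uniform non-zero scalar. The linear relation on a circuit is unique up to scaling and has no zero coefficient. Thus each ordered four-element circuit satisfies $v_1+v_2=v_3+v_4$ with probability $(q-1)^{-3}$. Some choice of scalars therefore gives at least $c(q-1)^{-3}(w)_3$ solutions. For large $w$, Theorem C yields three distinct dependent vectors. As $M$ is simple, they form a circuit. This contradiction proves the claim.

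By the claim, $M_0$ has a dependent $d$-set with positive probability. Fatou's lemma and Proposition 1c) give, along the subsequence,
$$\liminf\mathbb E(W_n)_d\ge\mathbb E(|M_0|)_d>\lambda^d,$$
which contradicts (6). ∎

### C. The exceptional ratios

*Proof of Theorem 2 ii).* Write $q=s^t$ with $s$ prime, and put $m=tn$. Let each "column" $A_i$ be a uniform $m\times t$ array over $\mathbb F_s$, so that $A=[A_1,\dots,A_n]$ is a uniform square matrix. Fix $\mathbf b\ne0$ in $\mathbb F_s^m$. The support of $\mathbf x=(x_1,\dots,x_n)\in(\mathbb F_s^t)^n$ is $\{i:x_i\ne0\}$.

Let $Z_S$ count the solutions of $A\mathbf x=\mathbf b$ with support $S$, and let $Z$ count all solutions. Take
$$K_n=\{j\in[n]:|j-\alpha n|\le n^{2/3}\},\qquad I_S=\mathbb 1\{Z_S\ge1\}.$$

Each $\mathbf x\ne0$ is a solution with probability $q^{-n}$. These events are independent for linearly independent vectors, and are mutually exclusive for distinct proportional vectors. For non-empty $S$, put $\mu_S=\mathbb EZ_S=(q-1)^{|S|}q^{-n}\le\alpha^n$. Then
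$$\mathbb EZ\to1,\qquad\mathbb E(Z_S)_2\le\mu_S^2,\qquad\mathbb EZ_SZ_R=\mu_S\mu_R\quad(S\ne R).$$
Consequently,
$$0\le\mathbb E(Z-W_n)\le\Pr\{\mathrm{Bin}(n,\alpha)\notin K_n\}+\alpha^n\to0.$$

There are at most $s^{(m+h)r}$ ordered $h$-tuples of vectors of rank $r$, and each lies in $\ker A$ with probability $s^{-mr}$. Since $Z\le|\ker A|$, every moment of $Z$ is bounded in $n$. By Cauchy–Schwarz, $\mathbb E(Z^h-W_n^h)\to0$ for every $h$. Comparing $I_S$ with $Z_S$ term by term gives
$$\Delta_n\le\mathbb E(Z^2-W_n^2)+(\mathbb EZ)^2-\lambda_n^2\to0.$$
So (5) holds with $\lambda=1$, and $\mathbb E(W_n)_2\to1$. Also $\Pr\{W_n=0\}=\Pr\{Z=0\}+o(1)$.

Suppose $s$ is odd. If $Z=0$, then some $\mathbf y$ satisfies $\mathbf y^TA=0$ and $\mathbf y^T\mathbf b=1$. A union bound over $\mathbf y$ gives $\Pr\{Z=0\}\le s^{m-1}s^{-m}\le1/3<e^{-1}$.

Suppose $s=2$. Three distinct non-zero vectors are either independent or sum to zero, and in the latter case they cannot all be solutions. Hence $\mathbb E(Z)_3\to1$, and so $\mathbb E(W_n)_3\to1$. The first three moments give
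$$\mathbb E(Z-1)(Z-2)(Z-4)\to-3.$$
Since $Z$ is zero or a power of two, this product equals $-8$ when $Z=0$ and is non-negative otherwise. Therefore $\liminf\Pr\{Z=0\}\ge3/8>e^{-1}$. ∎

For $\alpha=1/2$ this example lies in the Bernoulli ensemble. A set is violating when the entrywise product of its columns has a prescribed sign pattern.

## V. Conclusion

Second-order joint probabilities certify Poisson behavior, and hence the accuracy of union bounds, far beyond $k=\sqrt n$. They do so at every limiting ratio $\alpha<1$ other than $1-1/q$ with $q$ a prime power. At those ratios a third or fourth moment completes the certificate.

Three matters remain open. First, our counterexamples use subsets of slightly different sizes, and we do not know whether the exceptional ratios persist when all subsets have exactly the same size. Second, Theorem 2 is proved by compactness and gives no rate. Third, we have not treated $\alpha=1$, where the bound (7) is unavailable.

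## Appendix

### A. Proof of Theorem 1

We begin with notation that is also used in Appendix B. Put
$$g_{j,t}=\mathbb E[g_j(A_1,\dots,A_j)\mid A_1,\dots,A_t],\qquad\gamma(j,l,t)=\operatorname{Cov}(g_{j,t},g_{l,t}).$$
If $|S|=j$, $|R|=l$ and $|S\cap R|=t$, then $\operatorname{Cov}(I_S,I_R)=\gamma(j,l,t)$. The number of such pairs in $[n]$ is
$$\nu_n(j,l,t)=\frac{n!}{t!\,(j-t)!\,(l-t)!\,(n-j-l+t)!}.$$
Let $W^{(v)}$ count the violating sets that avoid $v$. For $S\ni n$, put $Y_S=\mathbb E[I_S\mid A_1,\dots,A_{n-1}]$. If $S,R\ni n$, and $R'$ is $R$ with $n$ replaced by $n+1$, then conditional independence gives
$$\operatorname{Cov}(Y_S,Y_R)=\operatorname{Cov}(I_S,I_{R'}).\tag{8}$$

By the Stein–Chen method ([5], Lemma 1.1.1), it suffices to bound $|\mathbb E[\lambda_nf(W_n+1)-W_nf(W_n)]|$ for functions satisfying
$$|f|\le\min(1,\lambda_n^{-1/2}),\qquad|f(i+1)-f(i)|\le\eta:=(1-e^{-\lambda_n})/\lambda_n.$$
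Write
$$\mathbb EW_nf(W_n)=\sum_{v=1}^n\sum_{S\ni v}\frac1{|S|}\mathbb EI_Sf(W_n).$$
If $v\in S$ and $I_S=1$, then $W_n=W^{(v)}+1+\sum_{R\ni v,\,R\ne S}I_R$. Replacing $f(W_n)$ by $f(W^{(v)}+1)$ therefore costs at most
$$\eta\sum_{S\ne R}\frac{|S\cap R|}{|S|}\mathbb EI_SI_R\le\eta\left(\Delta_n+\frac{\lambda_n^2k}n\right),$$
where we used $\sum_{R\ni v}p_R\le\lambda_nk/n$.

By symmetry, the resulting sum equals $\mathbb E[Bf(W^{(n)}+1)]$, where $B=n\sum_{S\ni n}Y_S/|S|$ has mean $\lambda_n$. Replacing $B$ by $\lambda_n$ costs at most $\sup|f|\sqrt{\operatorname{Var}B}$. Then replacing $W^{(n)}$ by $W_n$ costs at most $\eta\lambda_n^2k/n$.

Finally, the number of pairs $S,R\ni n$ of sizes $j,l$ with $|S\cap R|=t+1$ is
$$\nu_n(j,l,t)\,\frac{(j-t)(l-t)}{n(n+1-j-l+t)}.$$
Here $t<\min(j,l)$, so $\nu_n(j,l,t)$ counts only pairs of distinct sets. By (8), $\operatorname{Var}B\le n\Delta_n/(n-2k+1)$. Adding the three errors proves the theorem. ∎

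### B. Proof of Proposition 1

**Step 1: adding columns.** We show that the same kernels on $n+1$ columns satisfy (5), with $q\lambda$ in place of $\lambda$. The claim about the mean holds because $\binom{n+1}j/\binom nj\to q$ uniformly over $j\in K_n$.

Put $\delta=\min(\alpha,\beta)^2/2$ and $t_0=\lfloor(\alpha^2-\delta)n\rfloor$. For $t>t_0$ we have $n-j-l+t\ge(\beta^2-\delta-o(1))n$. Thus, for large $n$,
$$\frac{\nu_{n+1}(j,l,t)}{\nu_n(j,l,t)}=\frac{n+1}{n+1-j-l+t}\le\frac3{\beta^2}.$$
These overlaps contribute $O(\Delta_n)$ to the covariance sum on $n+1$ columns.

Now let $t\le t_0$. The variance $\gamma(j,j,t)$ is non-decreasing in $t$. By (2), for large $n$ at least half of all pairs of $j$-subsets of $[n]$ are distinct and share at least $t_0$ indices. Hence $\gamma(j,j,t)\le2\Delta_n/\binom nj^2$, and Cauchy–Schwarz gives
$$|\gamma(j,l,t)|\le\frac{2\Delta_n}{\binom nj\binom nl}.$$
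By (2) again, only a fraction $e^{-\Omega(n)}$ of the pairs of sizes $j,l$ in $[n+1]$ have overlap at most $t_0$. Summed over $j,l$, these pairs contribute $O(n^2e^{-\Omega(n)}\Delta_n)$. This proves the claim.

By induction, (5) holds on $n+J$ columns with limiting mean $q^J\lambda$, for every fixed $J$. By (8), we also obtain
$$\sum_{S,R\ni n}|\operatorname{Cov}(Y_S,Y_R)|\to0,\tag{9}$$
where the terms $S=R$ are included.

**Step 2: limits of Venn diagrams.** List the violating sets as $S_1,\dots,S_w$, and put $H_v=\{i\in[w]:v\notin S_i\}$. Their *diagram* $\pi$ is the distribution of $H_v$ for a uniformly chosen column index $v$.

A diagram is thus a probability measure on the subsets of some $[w]$, taken up to relabeling. For each $w$ these form a compact metric space, and we use the disjoint union of these spaces. Since $\mathbb Ew$ is bounded, the random diagrams are tight. By a diagonal argument, pass to a subsequence along which the diagram of $n+J$ columns converges in distribution for every $J$. Call the limit $\pi_J$.

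For a diagram $\pi$, put $z(F)=\pi\{H:H\supseteq F\}$. Before the limit, this is the fraction of indices outside $\bigcup_{i\in F}S_i$. Let $\pi|H$ be the diagram on $H$ obtained by pushing $\pi$ forward under $B\mapsto B\cap H$. It has the same values $z(F)$ for $F\subseteq H$.

Given $\pi_J$, draw $H$ from $\pi_J$. We claim that
$$\pi_J|H\ \text{ has the distribution of }\ \pi_{J-1}\qquad(J\ge1),\tag{10}$$
and that for every measurable $f\ge0$,
$$\mathbb E[(w-|H|)f(\pi_J|H)]=\alpha q^J\lambda\,\mathbb Ef(\pi_J|H).\tag{11}$$

Before the limit, exchangeability allows us to take $H$ to be the family of violating sets that avoid the last column. The restricted diagram then depends only on the other columns, and is within $O(1/n)$ of their diagram in total variation. For bounded continuous $f$, the map $\pi\mapsto\sum_H\pi(H)f(\pi|H)$ is bounded and continuous. This proves (10).

For (11), Step 1 allows us to take $J=0$. Before the limit, $w-|H|=\sum_{S\ni n}I_S$. Its conditional expectation given the other columns is $\sum_{S\ni n}Y_S$, which tends to $\alpha\lambda$ in $L^2$ by (9). Also $W_n$ is uniformly integrable, because $\operatorname{Var}W_n\le\lambda_n+\Delta_n$. So (11) holds for bounded continuous $f$. Both sides define finite Borel measures, so it holds for all measurable $f\ge0$.

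**Step 3: the dichotomy.** We show that $\pi_J$ almost surely satisfies
$$z(F)=\beta^{|F|}\ \text{ if }|F|\le2,\qquad z(F+i)\in\{z(F),\beta z(F)\}\ \text{ for all }F,i.\tag{12}$$
Again take $J=0$. On $\mathbb R^n$ use the inner product $\langle\mathbf x,\mathbf y\rangle=n^{-1}\sum_vx_vy_v$, and put $\phi_S=\mathbb 1_{[n]\setminus S}-\beta$. Then $|\langle\phi_S,\phi_R\rangle|\le1$, and (2) and (5) give
$$\sum_{S,R}p_Sp_R\langle\phi_S,\phi_R\rangle^2\to0.\tag{13}$$
Since $\Delta_n\to0$, it follows that $\mathbb E\sum_{S\ne R}I_SI_R\langle\phi_S,\phi_R\rangle^2\to0$. Together with $|S|/n\to\alpha$, this proves the first part of (12).

Let $\Gamma$ be the Hilbert–Schmidt norm of the operator $\sum_{S\ni n}Y_S\,\phi_S\otimes\phi_S$. By (9) and (13),
$$\mathbb E\Gamma^2=\sum_{S,R\ni n}\mathbb E[Y_SY_R]\langle\phi_S,\phi_R\rangle^2\to0.$$
The operator norm is at most $\Gamma$. So, simultaneously for all $C\subseteq[n]$,
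$$\sum_{S\ni n}Y_S\langle\mathbb 1_C,\phi_S\rangle^2\le\Gamma.\tag{14}$$

Consider the non-negative continuous function of diagrams
$$\Psi=\sum_{F\subseteq[w]}\sum_{i\in[w]}\bigl(z(F)-z(F+i)\bigr)\bigl(z(F+i)-\beta z(F)\bigr)^2.$$
Before the limit, let $C(F)$ be the set of indices left uncovered by $F$. The first factor is the fraction of indices lying in $C(F)\cap S_i$, and the second is $\langle\mathbb 1_{C(F)},\phi_{S_i}\rangle^2$. By exchangeability, for fixed $L$,
$$\mathbb E[\Psi\,\mathbb 1\{W_n\le L\}]=\mathbb E\Bigl[\mathbb 1\{W_n\le L\}\sum_F\sum_{S\ni n}I_S\langle\mathbb 1_{C(F)},\phi_S\rangle^2\Bigr],$$
where $F$ now ranges over families of violating sets that avoid $n$.

Bound the indicator by $\mathbb 1\{W^{(n)}\le L\}$, and condition on $A_1,\dots,A_{n-1}$. This replaces $I_S$ by $Y_S$, so by (14) the expectation is at most $2^L\mathbb E\Gamma\to0$. As $L$ is arbitrary, $\Psi=0$ almost surely in the limit. This proves (12).

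**Step 4: the matroid.** Put $\rho(F)=\log z(F)/\log\beta$. By (12), $\rho(\emptyset)=0$ and $\rho(F+i)-\rho(F)\in\{0,1\}$. Suppose $\rho(F+i)=\rho(F+j)=\rho(F)$. Then $\pi_J$-almost every $H$ containing $F$ contains both $i$ and $j$, so $\rho(F+i+j)=\rho(F)$. These are Whitney's rank axioms, and they define a matroid $M_J$ on $[w]$. It is simple by (12), and a) is immediate.

For a minor $N=(M_J/C)|D$, inclusion–exclusion gives
$$\chi_N(q)=q^{\rho(C\cup D)}\sum_{B\subseteq D}(-1)^{|B|}z(C\cup B)=q^{\rho(C\cup D)}\,\pi_J\{H:H\supseteq C,\ H\cap D=\emptyset\}.$$
This proves b).

For c), let $b_r$ be the expected number of ordered independent $r$-sets, and let $f$ in (11) count such sets. Each lies in $H$ with probability $\beta^r$, so the right side is $\alpha q^J\lambda\beta^rb_r$. For an independent $r$-set $F$,
$$\pi_J\{H:H\supseteq F,\ i\notin H\}=z(F)-z(F+i),$$
which equals $\alpha\beta^r$ if $i\notin\operatorname{cl}(F)$ and is zero otherwise. The left side of (11) is therefore $\alpha\beta^rb_{r+1}$. Since $b_0=1$, c) follows.

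Finally, an embedded copy of $N$ lies in $H$ with probability $\beta^{\rho(N)}$. So (10) gives d). ∎

### C. Proof of Lemma 1

Let $M\in\mathcal C$, and let $G$ be independent in $M$. Call $(x,y)$ a *$G$-pair* if $x,y$ are distinct, lie outside $\operatorname{cl}(G)$, and satisfy $y\in\operatorname{cl}(G+x)$. By the exchange property, a flat containing $G$ contains both members of a $G$-pair or neither. Call two $G$-pairs *coplanar* if their union has rank at most three. Put $h=\kappa(|G|)$.

*Claim.* Let $(x_0,y_0),\dots,(x_h,y_h)$ be $G$-pairs, and suppose that $X=\{x_0,\dots,x_h\}$ satisfies $\rho(G\cup X)=|G|+h+1$. Then two of these pairs are coplanar.

To prove this, note that $\operatorname{cl}(X)\cap\operatorname{cl}(G+x_i)=\{x_i\}$ by (3). So the $y_i$ are non-loops of $M/X$, and they are spanned there by $G$. By (7), two of them, say $y_i$ and $y_j$, lie in the same parallel class. Thus $Y=\{x_i,y_i,x_j,y_j\}$ satisfies $\rho(X\cup Y)=h+2$.

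On the other hand, $Y\subseteq\operatorname{cl}(G+x_i+x_j)$, and the other $h-1$ elements of $X$ are independent over this flat. Hence $\rho(X\cup Y)=\rho(Y)+h-1$. So $\rho(Y)=3$, proving the claim.

Let $r=\rho(N)$ and $L=\kappa(r)^2$. Call a $G$-pair *isolated* if it is coplanar with at most $L$ $G$-pairs. The number of isolated $G$-pairs is at most
$$T=hL+\kappa(|G|+h)^2.$$
Otherwise, we could choose $h+1$ isolated pairs greedily. At each step we exclude the at most $hL$ pairs coplanar with an earlier choice. We also exclude the at most $\kappa(|G|+h)^2$ pairs spanned by $G$ and the earlier choices. The chosen pairs would contradict the claim.

Now take $N,G,x,y$ as in the lemma. Call an embedding $\psi$ of $N$ in $M_J$ *bad* if $(\psi x,\psi y)$ is an isolated $\psi(G)$-pair. Extend $G+x$ to a basis $B$ of $N$.

To specify a bad embedding, first choose the image of $B\setminus\{x\}$, which is an ordered independent $(r-1)$-set. There are then at most $T$ choices for $\psi x$, and at most $\kappa(r)$ choices for each remaining element. By Proposition 1c), the expected number of bad embeddings is at most
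$$T\,\kappa(r)^{|N|}(q^J\lambda)^{r-1}.$$
By Proposition 1d), the expected number of all embeddings is $q^{Jr}a(N)$, which is larger for large $J$. So with positive probability there is an embedding that is not bad. Identify $N$ with its image.

More than $L$ $G$-pairs are coplanar with $(x,y)$, and at most $L$ lie inside $\operatorname{cl}(E(N))$. Choose a coplanar pair $(x',y')$ that does not. Then both $x'$ and $y'$ lie outside $\operatorname{cl}(E(N))$, so $\{x,y,x'\}$ and $\{x,y,y'\}$ are independent. By the exchange property, neither $x$ nor $y$ lies in $\operatorname{cl}(G+x')$. So $\{x,x',y'\}$ and $\{y,x',y'\}$ are independent too. Since $\{x,y,x',y'\}$ has rank at most three, it is a circuit.

There are only finitely many two-element extensions of $N$. One of those with the stated properties therefore embeds in $M_J$ with positive probability, and belongs to $\mathcal C$. ∎

### D. Proof of Corollary 1

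Let $Z_S$ count, up to overall sign, the ternary vectors with support $S$ and $\|A\mathbf x\|_2^2\le ak$. Put $I_S=\mathbb 1\{Z_S\ge1\}$, $u=\Pr\{\chi_m^2\le a\}$ and $\mu=2^{k-1}u$. We have $u=e^{-\Omega(n)}$, whereas for each fixed $\epsilon>0$,
$$\Pr\{\chi_m^2\le\epsilon\}\ge(c_\epsilon/\sqrt m)^m=e^{-o(n)}.$$
Hence $a\to0$.

For $\mathbf x\ne\pm\mathbf y$, put $\tau=\mathbf x^T\mathbf y/k$, so that $1-\tau^2\ge1/k$. Comparing Gaussian densities on the ball of radius $\sqrt a$, the probability that both vectors are counted is at most $u^2e^a(1-\tau^2)^{-m/2}$.

For fixed supports and uniform signs, $\Pr\{|\tau|>t\}\le2e^{-kt^2/2}$. Splitting at $|\tau|=1/2$ gives
$$\mathbb E\bigl[(1-\tau^2)^{-m/2};\ |\tau|<1\bigr]\le\mathbb Ee^{m\tau^2}+2e^{-k/8}k^{m/2}=1+o(1).$$
So $\mathbb E(Z_S)_2$ and, for $S\ne R$, $\mathbb EZ_SZ_R$ are uniformly at most $(1+o(1))\mu^2$. Since $\mu\to0$, it follows that $p_S=(1-o(1))\mu$ and $0\le\operatorname{Cov}(I_S,I_R)\le o(\mu^2)$. Thus (5) holds, and Theorem 2 applies. ∎
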